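# Probabilistic canonicalization in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of graphs and other unordered data often have to choose an ordering of their input. A canonical ordering removes all arbitrary information from that choice, but computing one is at least as hard as graph isomorphism. We show that all but $o(n)$ bits can be removed in expected polynomial time, for every permutation group on $n$ points and every array of fixed order. The residual is at most $n2^{-(\log n)^c}$ bits for an absolute constant $c>0$. This yields exactly equivariant random orderings of nearly minimal entropy. It also yields bits-back codes for unlabeled graphs and hypergraphs whose redundancy per vertex vanishes on every input. The exponent of $n$ is optimal unless graph isomorphism is in BPP: a residual of $O(n^{1-\delta})$ bits, from such a code or from an ordering with computable probabilities, would put it there.

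**Contents.** 1 Introduction · 2 Exact and Probabilistic Canonicalization · 3 Canonicalization Under a Large Subgroup · 4 Implications for Learning and Compression · 5 Limits of Efficient Canonicalization · 6 Discussion · Appendices A–C

## 1. Introduction

Molecules, networks and relational tables are stored with their elements numbered, although the numbering means nothing. For a structure on $n$ elements it can account for $\log n!$ bits, which for sparse data exceeds the information in the structure itself. A predictor must learn to ignore these bits, a generative model must spread its probability over them, and a compressor must pay for them.

Canonicalization removes them by mapping all numberings of a structure to one representative. For graphs, no polynomial-time canonicalization is known. Methods in use therefore either call an exact solver with exponential worst-case time, or accept a partly arbitrary ordering with no guarantee on how much has been lost. This paper answers two questions about that compromise. The first is statistical:

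> *How much of the entropy of an ordering can be removed in polynomial time, on every input?*

The second is its counterpart in coding:

> *Can unordered data be compressed at an asymptotically optimal rate, under any model, without solving an isomorphism problem?*

*Outline.* The rest of this section reviews earlier work, summarizes the results and fixes notation. Section 2 defines the quantities of interest. Section 3 gives the main theorem, Section 4 its consequences, and Section 5 the converse. Three technical propositions are proved in Appendices A–C.

### 1.1 Canonicalization in Machine Learning

A canonical form is a maximal invariant, and so retains everything needed for invariant prediction (Bloem-Reddy and Teh, 2020). Frames and their probabilistic versions replace the single representative by a set or a distribution (Puny et al., 2022; Kim et al., 2023; Dym et al., 2024). Lawrence et al. (2025) show that the equivariant distribution of least entropy comes from exact canonicalization. They note that for graphs one must settle for a distribution with larger support. Chen et al. (2021) learn a distribution over orderings in order to train autoregressive graph generators.

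Shuffle coding (Kunze et al., 2024a) recovers the bits spent on an ordering. It attains the optimal amortized rate under any exchangeable model, but requires exact canonical forms and automorphism groups. Its incomplete variant (Kunze et al., 2024b) avoids them and is close to optimal in experiments. We know of no comparable worst-case guarantee for it.

### 1.2 Canonicalization in Algorithms and Information Theory

Efficient codes for unlabeled graphs with $O(n)$ redundancy are known for particular sources: the uniform model (Naor, 1990) and the Erdős–Rényi model (Choi and Szpankowski, 2012).

For worst-case graphs, Zemlyachenko's valence reduction (Zemlyachenko et al., 1985) and the canonical forms of Babai and Luks (1983) leave $\varepsilon n\log n$ bits in polynomial time, for each fixed $\varepsilon>0$. The isomorphism test of Goldberg (1983) searches through $2^{O(n)}$ possibilities, which corresponds to a linear number of bits. Search trees based on individualization and refinement can have exponential size, even with higher-dimensional Weisfeiler–Leman refinement (Neuen and Schweitzer, 2018). Hypergraphs have been harder than graphs; see Babai and Codenotti (2008).

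Exact canonicalization takes quasipolynomial time (Babai, 2016, 2019). Recent preprints report time $n^{o(\log n)}$ for graph isomorphism (arXiv:2612.39483; arXiv:2612.35979), which is still superpolynomial.

### 1.3 Overview of Main Results

*A large subgroup suffices.* For every group $G\le S_n$ we construct a random subgroup $H$, independent of the data, whose index is at most $2^{R}$ with
$$R\le n\,2^{-(\log n)^c}.$$
Every array can be canonicalized exactly under $H$ in expected polynomial time (Theorem 4). The only arbitrary choice left is a coset of $H$.

*Orderings and codes.* It follows that an exactly equivariant random ordering with entropy within $R$ of the minimum can be sampled efficiently, together with its probability (Theorem 10). Shuffle coding can be done with redundancy $R+O(1)$ on every input (Theorem 11).

*A matching converse.* Leaving $O((n/k)\log n)$ bits requires exact canonicalization only on $k^{O(1)}$ points. Conversely, leaving $n/k$ bits solves exact problems on $\Omega(k)$ points (Theorem 12). Unless graph isomorphism is in BPP, the best residual in polynomial time is therefore both $o(n)$ and not $O(n^{1-\delta})$ for any $\delta>0$.

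*Contributions.* The general plan of fixing points until only small color classes remain goes back to Zemlyachenko and to Babai (1979). For graphs under $S_n$, those methods could probably be combined with Babai (2019) to give a sublinear bound, although we have not seen one stated. To our knowledge, the two reductions that give the general theorem are new. One recodes an array of any fixed order as an array of small degree. The other replaces an arbitrary permutation group by a normal subgroup of a group of simple shape.

### 1.4 Technicalities and Notation

Logarithms are in base 2, $\mathrm{Ent}$ is Shannon entropy, and $[n]=\{1,\dots,n\}$. The orbit and stabilizer of $x$ are $G\cdot x$ and $G_x$.

A *$d$-array* is a map $X:[n]^d\to\{0,1,2,\dots\}$, and a *string* is a 1-array. Permutations act by $(g\cdot X)(ge)=X(e)$. The *support* of $X$ is the set of tuples with nonzero entries. We fix $r\ge2$, and all implied constants may depend on it. The $r$-arrays include graphs and hypergraphs of rank at most $r$, with discrete attributes. We write $\mathrm{poly}$ for a polynomial in the input length.

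For $d<r$, a $d$-array is regarded as an $r$-array supported on tuples $(e_1,\dots,e_d,e_d,\dots,e_d)$. To *merge* a list of arrays of the same order, consider the vector of entries at each tuple. Replace it by 0 if it is zero, and otherwise by its lexicographic rank $1,2,\dots$ among the nonzero vectors that occur. Merging commutes with permutations, intersects stabilizers, and takes the union of supports.

Groups are given by generators. The following can be computed in polynomial time (Seress, 2003):

- orders, membership, orbits, block systems and pointwise stabilizers;
- kernels and preimages under an action on a set of polynomial size;
- uniform random elements, and the lexicographic numbering of a group's elements;
- the least element of a coset, and a generating set that depends only on the group.

## 2. Exact and Probabilistic Canonicalization

### 2.1 Exact Canonicalization

**Definition 1.** A *canonizer under $G$* is a deterministic algorithm that maps $x$ to an element $\lambda(x)\in G$ and to generators of $G_x$, such that $M_G(x):=\lambda(x)\cdot x$ is constant on each orbit.

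We use the following result as a subroutine on small inputs.

**Theorem 2** (Babai, 2016, 2019). *There is an absolute constant $a\ge2$ such that strings can be canonized under any given group $F\le S_N$ in time $2^{O((\log N)^a)}\cdot\mathrm{poly}$.*

Let $T(N)\cdot\mathrm{poly}$ bound the running time of any such algorithm, where $T$ is nondecreasing and $T(N)\le2^{O((\log N)^a)}$. We always give it a generating set that depends only on $F$. The canonical string then depends only on $F$ and the orbit.

### 2.2 Equivariant Orderings and Shuffle Codes

A conditional distribution $\kappa(\pi\mid X)$ on $G$ is an *equivariant ordering* if $\kappa(\pi g^{-1}\mid g\cdot X)=\kappa(\pi\mid X)$ for all $g,\pi\in G$. The law of $\pi\cdot X$ then depends only on the orbit of $X$. Any network applied to $\pi\cdot X$ thus defines an invariant conditional distribution.

**Proposition 3.** *For an equivariant ordering and a fixed $X$,*
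$$\kappa(\pi\mid X)\le 1/|G_X|\qquad\text{and}\qquad \mathrm{Ent}(\pi)=\log|G_X|+\mathrm{Ent}(\pi\cdot X).$$

*Proof.* The fibers of $\pi\mapsto\pi\cdot X$ are the cosets $\pi G_X$, and equivariance makes $\kappa(\cdot\mid X)$ constant on each. ∎

We call $\mathrm{Ent}(\pi\cdot X)$ the *excess entropy*. An ordering is *tractable* if a sample $\pi$ and its probability $\kappa(\pi\mid X)$ can be produced in expected polynomial time for every $X$. We allow $\kappa$ to depend on a random seed drawn independently of $X$, and then average time and excess entropy over the seed.

**Example 1** (Augmentation and exact canonicalization). A uniform element of $G$ is tractable, with excess entropy $\log|G\cdot X|$. A uniform element among those sending $X$ to $M_G(X)$ has excess entropy zero. Up to taking inverses, the latter is the inversion kernel used by Lawrence et al. (2025).

A *shuffle code* stores information in an ordering. From $X$ and its own random bits, the encoder fixes two lengths $\ell_1$ and $\ell_0$. It then maps each payload of $\ell_1$ bits to an array $X'\in G\cdot X$ and a header of $\ell_0$ bits, from which the decoder recovers the payload. By counting, the *redundancy*
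$$\log|G\cdot X|-(\ell_1-\ell_0)$$
is nonnegative.

**Example 2** (The rate of an unordered object). An invariant distribution $P$ is uniform on each orbit, so
$$\log\frac1{P(G\cdot X)}=\log\frac1{P(X)}-\log|G\cdot X|. \tag{1}$$
A code for $P$ and a shuffle code with zero redundancy therefore attain the optimal net rate for the orbit. This is the method of Kunze et al. (2024a).

## 3. Canonicalization Under a Large Subgroup

From now on $n$ is sufficiently large, and $k$ is an integer with $(\log n)^{a+1}\le k\le\sqrt n$. Put
$$\ell=\lfloor n/k^2\rfloor,\qquad m=k\ell\le n/k,\qquad R=10(n/k)\log n .$$
Let $s=(s_1,\dots,s_m)$ be a uniformly random tuple of distinct points, called the *pins*.

**Theorem 4.** *Given $G\le S_n$, one can compute in polynomial time a subgroup $H_0\le G$ of index at most $n^{8n/k}$ with the following property. For every $s$, there is a canonizer for $r$-arrays under $H=(H_0)_s$, given by a single algorithm that takes $G,k,s$ as additional input. Its running time has an upper bound that is constant on $H$-orbits. For every $X$, the expectation of that bound over $s$ is at most*
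$$T(k^{O(1)})\cdot\mathrm{poly}.$$

Since $[H_0:H]\le n^m$, we have
$$m\log n+\log[G:H]\le R. \tag{2}$$
The choice $k=\lceil 2^{(\log n)^{1/a}}\rceil$ gives expected polynomial time, with
$$R\le n\,2^{-(\log n)^c},\qquad c=1/(2a). \tag{3}$$

The proof simplifies the group and the array separately, and then combines the two.

### 3.1 Cellular Groups

**Definition 5.** A group $W\le S_n$ is *$k$-cellular* if there are a partition $[n]=V_0\sqcup\Omega_1\sqcup\dots\sqcup\Omega_t$ and identifications $\Omega_i=B_i\times[u_i]$, with $|B_i|<k$, such that
$$W=W_0\times\prod_{i=1}^t\,(D_i\wr S_{u_i}).$$
Here $D_i\le\mathrm{Sym}(B_i)$, and $W_0\le\mathrm{Sym}(V_0)$ has orbits of size at most $k^3$. The sets $B_i\times\{j\}$ are the *cells*.

The factor $D_i\wr S_{u_i}$ permutes the cells of $\Omega_i$ arbitrarily and applies an independent element of $D_i$ inside each. Every permutation group is close to a group of this form.

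**Proposition 6.** *Given $G\le S_n$, one can compute in polynomial time a subgroup $H_0\le G$ of index at most $n^{8n/k}$, and a $k$-cellular group $W$ that contains $H_0$ as a normal subgroup. The computation also gives a chain of subgroups from $G$ to $H_0$ whose successive indices are at most $n$.*

The proof is in Appendix A. The group $W$ need not be contained in $G$.

### 3.2 Sparse Representations of Arrays

The *graph of an array* joins two distinct points when they occur together in a tuple of its support.

**Proposition 7.** *There is a polynomial-time map from pairs $(X,s)$ to $r$-arrays $Y$ that commutes with $S_n$, such that $Y$ and $(X,s)$ have the same stabilizer. The graph of $Y$ depends only on $X$ and the first $m-\ell$ pins. For every $X$, its maximum degree is $k^{O(1)}$ except with probability $n^{O(1)}e^{-k}$.*

The idea is that two slices of an array that agree on the pins are nearly equal. They can be replaced by one common slice, which has lower order, and a list of corrections. If the slices are chosen carefully, the corrections have at most half the original support, and the step can be repeated. The proof is in Appendix B.

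In a graph of small degree, the remaining pins divide each large component into small classes. Theorem 2 can then be applied to a few classes at a time. Appendix C carries this out.

**Proposition 8.** *Let $W$ be $k$-cellular. Pairs $(X,s)$ can be canonized under $W$ in time $T((rw)^r)\cdot\mathrm{poly}$, where $w=w(X,s)\le n$ is constant on $W$-orbits. For every $X$, $w\le k^{O(1)}$ except with probability $n^{O(1)}e^{-k}$.*

### 3.3 Normal Subgroups and the Proof of Theorem 4

**Lemma 9.** *If $H_0$ is normal in $W$, then one call to a canonizer under $W$, with polynomial extra time, gives a canonizer under $H_0$.*

*Proof.* Let $\lambda\cdot x=C$ be the canonical form under $W$, and put $\Sigma=W_C$. The set
$$\{g\in W: g\cdot C\in H_0\cdot x\}=H_0\lambda^{-1}\Sigma=\lambda^{-1}H_0\Sigma$$
depends only on $H_0\cdot x$, and is a coset of the group $H_0\Sigma$. Let $g_0$ be its least element, and take $g_0\cdot C$ as the canonical form. If $\lambda g_0=h\sigma$ with $h\in H_0$ and $\sigma\in\Sigma$, then $\lambda^{-1}h\lambda\in H_0$ sends $x$ to $g_0\cdot C$. The stabilizer of $x$ in $H_0$ is $\lambda^{-1}(H_0\cap\Sigma)\lambda$.

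To compute these, let the group $\{(h\sigma,\sigma):h\in H_0,\ \sigma\in\Sigma\}$ act on two copies of $[n]$. It is generated by the pairs $(h,1)$ and $(\sigma,\sigma)$ with $h$ and $\sigma$ generators. A preimage of $\lambda g_0$ under the first projection gives the factorization, and the kernel gives $H_0\cap\Sigma$. ∎

*Proof of Theorem 4.* Take $H_0$ and $W$ from Proposition 6. By Proposition 8 and Lemma 9, we can canonize $(X,s)$ under $H_0$, say $\lambda\cdot(X,s)=(C,s')$. Let $h$ be the least element of $H_0$ that sends $s'$ to $s$. Then $h\lambda\in H$, and for fixed $s$ the array $h\lambda\cdot X=h\cdot C$ depends only on $H\cdot X$. Also $H_X=(H_0)_{(X,s)}$. This is a canonizer under $H$.

The time bound of Proposition 8 is constant on $H$-orbits. Its expectation is at most
$$\Big[T(k^{O(1)})+n^{O(1)}e^{-k}\,T((rn)^r)\Big]\cdot\mathrm{poly}.$$
The second term in brackets is at most 1, because $k\ge(\log n)^{a+1}$. ∎

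## 4. Implications for Learning and Compression

In this section $k$ is chosen so that (3) holds.

### 4.1 A Program for Sampling Low-Entropy Orderings

> (i) Draw the pins $s$ and form $H$. Independently, draw $g$ uniformly from $G$.
>
> (ii) Canonize $g\cdot X$ under $H$, obtaining $C=\lambda g\cdot X$.
>
> (iii) Draw $\gamma$ uniformly from $H_C$, and return $\pi=\gamma\lambda g$.

**Theorem 10.** *For every $G\le S_n$, this program is a tractable equivariant ordering of $r$-arrays, with seed $s$. As $s$ and $\pi$ vary, $\pi\cdot X$ lies in a set of at most $2^R$ arrays that depends only on $G\cdot X$. In particular, the excess entropy is at most $R$. Moreover, every sample satisfies*
$$\log|G_X|\le-\log\kappa_s(\pi\mid X)\le\log|G_X|+R. \tag{4}$$

*Proof.* Given $s$, the coset $Hg$ is uniform. Given also that coset, $\pi$ is uniform on its $|H_C|$ elements that send $X$ to $C$. Hence
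$$\kappa_s(\pi\mid X)=\frac{\mathbf 1\{\pi\cdot X=M_H(\pi\cdot X)\}}{[G:H]\,|H_{\pi\cdot X}|}.$$
This depends only on $\pi\cdot X$, which gives equivariance. Theorem 4, applied to $g\cdot X$ for each fixed $g$, gives tractability. For each $s$, the orbit $G\cdot X$ splits into at most $[G:H]$ orbits of $H$, so (2) bounds the number of outputs. Finally, (4) follows from Proposition 3, (2) and $|H_{\pi\cdot X}|\le|G_X|$. ∎

**Example 3** (Order-dependent generative models). Let $X$ have any finitely supported distribution. Since $\pi\cdot X$ determines the orbit, Theorem 10 gives
$$\mathrm{Ent}(G\cdot X)\le\mathrm{Ent}(\pi\cdot X)\le\mathrm{Ent}(G\cdot X)+R.$$
The best log-loss attainable by an order-dependent model trained on $\pi\cdot X$ is thus within $o(1)$ bits per vertex of the entropy of the unordered data.

**Example 4** (Likelihoods of unlabeled graphs). By (1) and (4), the log-probability of an orbit can be computed to within $R$ under any invariant model whose ordered likelihood can be evaluated.

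### 4.2 Shuffle Coding Without Isomorphism Testing

**Theorem 11.** *For every $G\le S_n$ there is a shuffle code for $r$-arrays with redundancy at most $R+4$ on every input. It never errs, and it encodes and decodes in expected polynomial time.*

*Suppose also that $P$ is $G$-invariant and has a polynomial-time prefix code with lengths between $\log(1/P(X))$ and $\log(1/P(X))+2$. Then the orbits of any $X_1,\dots,X_N$ of positive probability can be encoded and decoded in expected polynomial time, using at most*
$$\log|G|+\sum_{i=1}^N\Big(\log\frac1{P(G\cdot X_i)}+R+6\Big)\quad\text{bits}.$$

*Proof.* The encoder draws $s$ and computes $C=M_H(X)$. A payload of $\lfloor\log|G|\rfloor$ bits names an element $g\in G$ by its rank. Put $X'=g\cdot C$.

Extend the chain of Proposition 6 down to $H$ by fixing one pin at a time. All its indices are at most $n$, so transversals can be listed deterministically in polynomial time. The coset $gH$ has a unique representative $g_0$ that is a product of one element from each transversal. In mixed radix, $g_0$ takes $\lceil\log[G:H]\rceil$ bits.

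The array $g_0^{-1}\cdot X'$ lies in $H\cdot C$. Let $\lambda$ be the element that the canonizer returns on it. Then $\gamma=\lambda g_0^{-1}g$ belongs to $H_C$. The header consists of $s$, $g_0$ and the rank of $\gamma$ in $H_C$, and has length
$$\lceil m\log n\rceil+\lceil\log[G:H]\rceil+\lceil\log|H_C|\rceil .$$
The decoder reads $s$ and $g_0$, computes $\lambda$ and $H_C$, reads $\gamma$, and returns $g=g_0\lambda^{-1}\gamma$. The redundancy bound follows from (2) and $|H_C|\le|G_X|$. Every call to the canonizer is on an element of $H\cdot X$, so Theorem 4 bounds the time.

For the second claim we use the usual bits-back stack, initially holding $\lfloor\log|G|\rfloor$ zeros. For each array, pop a payload, then push the header and the codeword of $X'$. Since $[G:H]\,|H_C|\ge|G_X|$ and $1/P(X)\ge|G|/|G_X|$, at least $\log|G|$ bits are pushed. The next payload is therefore always available. By (1), the stack grows by at most $\log(1/P(G\cdot X))+R+6$. The decoder undoes the steps in reverse order. ∎

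## 5. Limits of Efficient Canonicalization

An *upper estimator* is a randomized algorithm that always returns a rational number $A(X)\ge|G_X|$. Its *error* is $\mathbb E\log(A(X)/|G_X|)$.

Both objects of Section 2.2 give upper estimators. For a tractable ordering take $A=1/\kappa(\pi\mid X)$; by Proposition 3, the error is the excess entropy. For a shuffle code take $A=|G|\,2^{\ell_0-\ell_1}$; the error is the expected redundancy.

**Theorem 12.** *Let $v$ and $t$ be positive integers.*

*(i) Suppose an upper estimator for graphs, under the full symmetric group, has error at most $t/100$ on all graphs with at most $2tv$ vertices. Then three calls to it decide isomorphism of connected $v$-vertex graphs with error probability below $1/8$. Consequently, if for some $\delta>0$ graphs admit a tractable ordering with excess entropy $O(n^{1-\delta})$, or an expected polynomial-time shuffle code with expected redundancy $O(n^{1-\delta})$, then graph isomorphism is in BPP.*

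*(ii) Let $F\le S_v$, and let $F^t$ act on $t$ disjoint copies of $[v]$. Given any subgroup $H\le F^t$ of index less than $2^t$, one call to a string canonizer under $H$, with polynomial extra time, canonizes a string under $F$.*

*Proof.* (i) We amplify the classical reduction from isomorphism to counting automorphisms (Mathon, 1979). Given connected graphs $Z_1,Z_2$ on $v$ vertices, let $Z_0$ be the complement of their disjoint union. It is connected. Write $\alpha_i=\log|\mathrm{Aut}(Z_i)|$. Then $\alpha_0-\alpha_1-\alpha_2$ equals 1 if $Z_1\cong Z_2$, and 0 otherwise.

The union of $t$ disjoint copies of $Z_i$ has $t!\,2^{t\alpha_i}$ automorphisms. Let $A_i$ be its estimate, and put $\hat\alpha_i=t^{-1}\log(A_i/t!)$. By Markov's inequality, $0\le\hat\alpha_i-\alpha_i\le1/4$ for all three $i$, except with probability at most $0.12$. On that event, $\hat\alpha_0-\hat\alpha_1-\hat\alpha_2$ is at least $1/2$ for isomorphic graphs and at most $1/4$ otherwise.

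If the error is $O(n^{1-\delta})$, then $t=O(v^{1/\delta})$ suffices. Truncating the running time adds a small error probability. General graphs reduce to connected ones by complementation.

(ii) Let $H^{(i)}$ be the subgroup of $H$ that fixes the first $i-1$ copies pointwise, and let $F_i\le F$ be the group it induces on copy $i$. Since $|H|=\prod_i|F_i|$, some $F_i$ equals $F$. Fix the first such $i$.

Given $x$, form a string $X$ with entries $1,\dots,v$ on each earlier copy, $x$ on copy $i$, and zeros on later copies. The orbit $H\cdot X$ depends only on $F\cdot x$. Compute $C=\lambda\cdot X$, and let $h$ be the least element of $H$ such that $h\cdot C$ agrees with $X$ on the earlier copies. Then $h\lambda\in H^{(i)}$, and $h\cdot C$ depends only on $F\cdot x$. The restriction of $h\lambda$ to copy $i$ therefore canonizes $x$. The restriction of $H_X$ to that copy is $F_x$. ∎

Part (ii) requires no complexity assumption. It shows that subgroups of index $2^{n/k}$ yield exact canonizers on fewer than $k$ points. Theorem 4 obtains such subgroups from exact canonizers on $k^{O(1)}$ points. The trade-off in Theorem 4 is thus tight up to a polynomial change in $k$.

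## 6. Discussion

In polynomial time one can remove all but $o(n)$ bits of an ordering, and reaching $O(n^{1-\delta})$ bits is already as hard as graph isomorphism. The upper bound holds for any permutation symmetry and any fixed order of interaction, with no assumption on the distribution of the data.

### 6.1 Practical Considerations

The result is asymptotic. The polynomials have high degree, and we do not propose the algorithm as a replacement for existing solvers on typical inputs. As in the original shuffle code, Theorem 11 pays for $\log|G|$ initial bits once per data set.

### 6.2 Open Questions

*Single objects.* We do not know whether the initial bits can be avoided, with $o(n)$ redundancy, for every exchangeable model.

*Implicit orderings.* Theorem 12(i) uses the probability of the sampled ordering. It does not exclude a sampler with smaller excess entropy whose probabilities cannot be computed.

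*Unbounded order.* Our exponents depend on $r$, so hypergraphs with arbitrarily large edges need a different argument.

## Appendix A. Blocks, Cells, and Wreath Products: Proof of Proposition 6

We use two published facts.

- A primitive group of degree $\nu$ that does not contain $\mathrm{Alt}(\nu)$ has order less than $50\,\nu^{\sqrt\nu}$ (Maróti, 2002, Corollary 1.1).
- Suppose a subgroup of a product of nonabelian finite simple groups projects onto every factor. Then it is a direct product of full diagonal subgroups, one for each class of a partition of the factors (Scott, 1980).

The descent through block systems follows Luks (1982). The commutator in Step 3 is the classical device for producing 3-cycles (see Dixon and Mortimer, 1996). In this appendix $H$ denotes the current subgroup, initially $G$.

*Step 1: primitive actions.* For each orbit of $H$ with at least two points, compute a block system on which $H$ acts primitively. Say it has $\nu\ge2$ blocks of size $\beta$. If some orbit satisfies one of the following, replace $H$ by the kernel of the action on its blocks, and start again:

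(a) $\beta\ge k$;

(b) $\beta<k$, $\nu>k^2$, and the action does not contain $\mathrm{Alt}(\nu)$.

Each replacement increases the number of orbits, so there are at most $n$ of them.

The blocks used in replacements of type (a) remain invariant afterwards, so any two are nested or disjoint. Each such replacement increases the number of minimal blocks in this collection by at least $\nu-1\ge\nu/2$. Minimal blocks are disjoint and have at least $k$ points. Thus the values of $\nu$ sum to at most $2n/k$, and these replacements have total index at most $n^{2n/k}$.

A replacement of type (b) has index at most $n^{2\sqrt\nu}\le n^{2\nu/k}$. Each point takes part in at most one, because its orbit afterwards has fewer than $k$ points. These replacements also have total index at most $n^{2n/k}$.

At the end, all blocks have size less than $k$. Call an orbit *large* if it has more than $k^2$ blocks. The action on the blocks of a large orbit contains the alternating group.

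*Step 2: independent families of cells.* Pass to the subgroup that acts by even permutations on the blocks of every large orbit. Its index is at most $2^{n/k^2}$. It contains the commutator subgroup, so it still induces each alternating group. We keep the same invariant sets and blocks.

By Scott's lemma, the action on all blocks of large orbits is a direct product of diagonal alternating groups. Their degrees exceed 6, so isomorphisms between them are induced by bijections of blocks. Within a diagonal factor, the blocks of different orbits can therefore be matched so that $H$ moves matched blocks together. Two blocks are matched exactly when they have the same stabilizer, which can be tested.

Call the union of a class of matched blocks a *cell*, and an orbit of cells a *family*. Pass to the subgroup that stabilizes every cell of size at least $k$. Its index is at most $n^{n/k}$.

Let $\Omega_1,\dots,\Omega_t$ be the unions of the remaining families, where $\Omega_i$ has $\nu_i>k^2$ cells. Then $t\le n/k^2$, and $H$ induces $\prod_i\mathrm{Alt}(\nu_i)$ on these cells. The complement $V_0$ is a union of invariant sets, each with an invariant partition into at most $k^2$ blocks of size less than $k$.

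Let $H_i$ be the pointwise stabilizer of $[n]\setminus\Omega_i$. We claim that it induces $\mathrm{Alt}(\nu_i)$ on the cells of $\Omega_i$.

Call a composition factor *big* if its order exceeds $(k^2)!$; each $\mathrm{Alt}(\nu_i)$ is big. A group that preserves the stated sets and partitions in $V_0$, and stabilizes every cell, has no big factor. Indeed, it is reduced to the identity by taking successive kernels of actions on at most $k^2$ objects. Hence $H$ has exactly $t$ big factors, and its restriction to $[n]\setminus\Omega_i$ has exactly $t-1$. By the Jordan–Hölder theorem $H_i$ has one, and so it moves a cell. Its image in $\mathrm{Alt}(\nu_i)$ is nontrivial and normal, which proves the claim.

*Step 3: coordinates.* Fix a family, with $\nu$ cells of size $\beta<k$, and a prime $p\in[k,2k]$. Given a $p$-cycle of cells, find a preimage in $H_i$. Raise it to a power congruent to 1 modulo $p$ and to 0 modulo $\beta!$. The result induces the same cycle and fixes every point outside those $p$ cells.

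Let $h,h'$ be two such elements whose cycles share exactly one cell $B$. Let $\iota$ be the involution that exchanges $x$ and $hx$ for every $x\in B$. It agrees with $h$ on all points moved by $h'$, so
$$hh'h^{-1}h'^{-1}=\iota\,(h'\iota h'^{-1}).$$
The second factor exchanges $h'x$ and $hx$. The commutator is therefore a product of disjoint 3-cycles on the sets $\{x,hx,h'x\}$, $x\in B$. Since $\nu\ge2p-1$, any three cells can serve as $B$, $hB$ and $h'B$.

Number the cells, and let $u+1$ be the largest odd integer not exceeding $\nu$. Construct these commutators for the triples
$$\{1,2,3\},\ \{3,4,5\},\ \dots,\ \{u-1,u,u+1\}.$$
Each triple after the first meets the earlier ones in a single cell. We can thus successively identify cell $j$ with $B_i\times\{j\}$ so that all the commutators change only the second coordinate. They generate $\mathrm{Alt}(u+1)$, acting on that coordinate alone. Call its elements *straight*.

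*Step 4: the wreath product.* Let $H_0$ be the pointwise stabilizer in $H$ of the cells numbered above $u=u_i$, in all families. At most $2kt\le2n/k$ points are fixed; add them to $V_0$. Multiplying the indices from Steps 1, 2 and 4 gives $[G:H_0]\le n^{8n/k}$. Every replacement can be made one block, cell, point or sign at a time, which gives the required chain.

Let $N\le H_0$ be the subgroup that stabilizes every cell, and let $D_i\le\mathrm{Sym}(B_i)$ be the group it induces on cell 1 of family $i$. The straight $\mathrm{Alt}(u_i)$ lies in $H_0$. By conjugation, $N$ induces $D_i$ on each of the cells $1,\dots,u_i$. Every element of $H_0$ is a product of straight elements and an element of $N$. Therefore
$$H_0\le W:=W_0\times Z,\qquad W_0=H_0|_{V_0},\qquad Z=\prod_i(D_i\wr S_{u_i}).$$
The group $W$ is $k$-cellular, and $W=H_0Z$.

It remains to prove normality. Fix a family and $d\in D_i$, and choose $x\in N$ that acts as $d$ on cell 1. Let $c$ be the straight cycle $u+1\to1\to2\to u+1$, which belongs to $H$. Since $x$ is trivial on cell $u+1$, the element
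$$y=x\,(cxc^{-1})^{-1}$$
acts as $d$ on cell 1 and is trivial outside cells $1,2,u+1$. Let $c'$ be the straight cycle $1\to3\to4\to1$. Then $y\,(c'yc'^{-1})^{-1}$ acts as $d$ on cell 1, as $d^{-1}$ on cell 3, and trivially elsewhere. It lies in $H_0$.

By conjugation, $H_0$ contains the same element on any ordered pair of cells. Commutators of such elements on the pairs $(1,2)$ and $(1,3)$ generate $[D_i,D_i]$ on cell 1, and hence on every cell. Together with the straight $\mathrm{Alt}(u_i)$, these elements generate the kernel of the product and sign homomorphism
$$D_i\wr S_{u_i}\longrightarrow D_i/[D_i,D_i]\times\{\pm1\}.$$
The image is abelian, so $[Z,Z]\le H_0$. As $Z$ is a direct factor of $W$, we have $[Z,H_0]\le[Z,Z]\le H_0$. Thus $H_0$ is normal in $W=H_0Z$. ∎

## Appendix B. Pins and Sparse Representations: Proof of Proposition 7

Put $K=k(4k^2)^r$ and $L=4r^2K$. For $0\le j\le k$, let $P_j=\{s_1,\dots,s_{j\ell}\}$.

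**Lemma 13.** *Let $1\le j\le k$, condition on the first $(j-1)\ell$ pins, and fix $K$ disjoint sets of at most $r$ points each. The probability that $P_j$ contains none of these sets is at most $2e^{-k}$.*

*Proof.* We may generate $P_j$ by adding to $P_{j-1}$ a uniform $\ell$-subset of $[n]$, and then uniformly chosen new points until its size is $j\ell$. It therefore suffices to bound the failure probability of a uniform $\ell$-subset.

That probability is nonincreasing in the size of the subset. A set that contains each point independently with probability $p=\ell/(2n)\ge1/(4k^2)$ has size at most $\ell$ with probability at least $1/2$. It fails with probability at most $(1-p^r)^K\le e^{-k}$. ∎

**Lemma 14.** *Let $2\le d\le r$. From a $d$-array $Z$ and the first $j\ell$ pins, one can compute in polynomial time two $d$-arrays $Z_*,Z'$ and a list of fewer than $2^{d+1}$ arrays of orders between 1 and $d-1$, such that:*

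*(i) the construction commutes with $S_n$, and every permutation that fixes all the outputs fixes $Z$;*

*(ii) the graph of $Z_*$ has maximum degree at most $r^2L^{r-1}$;*

*(iii) if $Z$ is determined by the first $(j-1)\ell$ pins, then $|\mathrm{supp}\,Z'|\le\frac12|\mathrm{supp}\,Z|$ except with probability $n^{O(1)}e^{-k}$.*

*Proof.* We begin with a standard regularization of degrees, of the kind used by Guruswami et al. (2022). For $I\subseteq[d]$, an *$I$-fiber* of a set of tuples is a class of its tuples that agree on the coordinates in $I$.

Start with $\mathrm{supp}\,Z$, and process the nonempty proper subsets $I$ of $[d]$ in a fixed order of nonincreasing size. At step $I$, remove every $I$-fiber of the current set that has at least $L^{d-|I|}$ elements. Let $E_I$ be the set removed, and let $Z_I$ equal $Z$ on $E_I$ and zero elsewhere. Define $Z_*$ in the same way from what remains, so that $Z=Z_*+\sum_IZ_I$.

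Taking $I$ to be a singleton shows that each point occurs in at most $dL^{d-1}$ tuples of $\mathrm{supp}\,Z_*$. This proves (ii).

Fix $I$ and put $h=d-|I|$. For $x\in[n]^I$, the *row* $\rho_x=Z_I(x,\cdot)$ is an $h$-array. Rows have two properties:

- Every nonzero row has at least $L^h$ tuples in its support.
- Each point occurs in at most $hL^{h-1}$ tuples of the support of a row. Indeed, a set $J\supset I$ with $|J|=|I|+1$ either was processed before $I$ or equals $[d]$. Every $J$-fiber of $E_I$ thus has at most $L^{h-1}$ elements.

The *trace* of a row is the list of its values on the tuples $(s_{i_1},\dots,s_{i_h})$ with all indices at most $j\ell$, in lexicographic order of the indices. Let $A_I(x)=0$ if $\rho_x=0$. Otherwise let $A_I(x)\ge1$ be the rank of its trace among the distinct traces of nonzero rows.

For each class $q\ge1$, let $\mu_q(y)$ be the most frequent value of $\rho_x(y)$ among the $x$ with $A_I(x)=q$, taking the least value in a tie. Let $B_I$ be the merge of $\mu_1,\mu_2,\dots$, or zero if there are no classes. Record the corrections in
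$$\xi_I(x,y)=\begin{cases}1+\rho_x(y)&\text{if }A_I(x)\ge1\text{ and }\rho_x(y)\ne\mu_{A_I(x)}(y),\\ 0&\text{otherwise.}\end{cases}$$
Let $Z'$ be the merge of the $\xi_I$. The arrays of lower order are the $A_I$ and $B_I$.

Every step commutes with a simultaneous relabeling of $Z$ and the pins. A permutation that fixes all outputs fixes every $A_I$, $\mu_q$ and $\xi_I$. The entry $Z_I(x,y)$ is $0$ if $A_I(x)=0$, is $\xi_I(x,y)-1$ if $\xi_I(x,y)>0$, and is $\mu_{A_I(x)}(y)$ otherwise. The permutation therefore fixes each $Z_I$, and hence $Z$. This proves (i).

For (iii), put $\tau=2h^2KL^{h-1}$. Suppose two rows differ on a set $D$ of at least $\tau$ tuples. Each tuple of $D$ shares a point with at most $2h^2L^{h-1}$ tuples of $D$. A greedy choice thus gives $K$ tuples of $D$ with disjoint sets of points. By Lemma 13, the two traces differ except with probability $2e^{-k}$. Take a union bound over all $I$ and all pairs of rows. Outside the resulting event, any two rows in a class have Hamming distance less than $\tau$.

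The array $\mu_q$ minimizes the total Hamming distance to the rows of class $q$. Comparing it with any one of those rows shows that the average distance is at most $\tau$. There are at most $|E_I|/L^h$ nonzero rows, so
$$|\mathrm{supp}\,\xi_I|\le\frac{\tau|E_I|}{L^h}=\frac{2h^2K}{L}\,|E_I|\le\frac{|E_I|}2 .$$
Summing over $I$ proves (iii). ∎

*Proof of Proposition 7.* Maintain a list of pending arrays, initially just $X$. For $d=r,r-1,\dots,2$, merge the pending $d$-arrays into one array $Z$, and apply Lemma 14 a total of $\lfloor d\log n\rfloor+1$ times. Each application uses the next value of $j$, stores $Z_*$, adds the lower-order arrays to the pending list, and replaces $Z$ by $Z'$. Store the final $Z$ as well. There are $O(\log n)\le k-1$ applications in all.

Let $Y$ be the merge of the stored arrays, the pending strings, and the string that equals $i$ at $s_i$ and 0 elsewhere. By Lemma 14(i), the map commutes with $S_n$, and $Y$ has the same stabilizer as $(X,s)$. Strings contribute no edges, so the graph of $Y$ does not depend on the last $\ell$ pins.

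Except with probability $n^{O(1)}e^{-k}$, every application halves the support. The final $Z$ of each order is then zero, and the graph of $Y$ has degree at most $kr^2L^{r-1}=k^{O(1)}$. ∎

## Appendix C. Small Classes and Towers of Groups: Proof of Proposition 8

### C.1 Balanced Neighborhoods

We need neighborhoods that are large enough to contain a pin, and such that no point lies in too many of them. Level sets of personalized PageRank, familiar from local partitioning (Andersen et al., 2006), have both properties.

**Lemma 15.** *Consider a graph with Laplacian $\Lambda$ and maximum degree at most $\Delta$. Put*
$$\theta=4K^2,\qquad b=16K^3(\Delta+1)^2,\qquad Q=(\mathrm{Id}+\theta\Lambda)^{-1},\qquad N(v)=\{x:Q_{xv}\ge1/b\}.$$
*Then $x\in N(v)$ if and only if $v\in N(x)$, and $|N(v)|\le b$. If the component of $v$ has at least $K$ points, then $|N(v)|\ge K$.*

*Proof.* The matrix $Q$ is symmetric. Its column $f=Q_{\cdot v}$ satisfies
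$$f(x)+\theta\sum_{y\sim x}\big(f(x)-f(y)\big)=\mathbf 1\{x=v\}. \tag{5}$$
Evaluating (5) at a minimum shows $f\ge0$. Summing it over a set $A$ gives
$$\sum_{x\in A}f(x)+\theta\sum_{x\in A,\ y\notin A,\ x\sim y}\big(f(x)-f(y)\big)=\mathbf 1\{v\in A\}. \tag{6}$$
Thus $f$ sums to 1 and vanishes outside the component of $v$. In particular $|N(v)|\le b$. For a superlevel set $A$ of $f$, all terms in (6) are nonnegative. It follows that $f$ changes by at most $1/\theta$ along each edge. Also $f(v)\ge1/(1+\theta\Delta)\ge1/b$, so $v\in N(v)$.

Suppose the component has at least $K$ points and $|N(v)|<K$. Every $x\in N(v)$ is then within distance $K$ of a point outside $N(v)$, so $f(x)\le1/b+K/\theta$. If $x$ has a neighbor $y\notin N(v)$, then (5) at $y$ gives $f(x)\le(\Delta+1)f(y)\le(\Delta+1)/b$. Applying (6) to $A=N(v)$ now yields
$$1\le\frac Kb+\frac{K^2}\theta+\frac{\theta K\Delta(\Delta+1)}b\le\frac1{16}+\frac14+\frac14,$$
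a contradiction. ∎

### C.2 Groups With Small Orbits

The next lemma is the tower-of-groups method (Babai, 1979; Furst et al., 1980), with Theorem 2 used at each level.

**Lemma 16.** *Let $F$ be a permutation group on an ordered set, with orbits of size at most $w$. Then $r$-arrays can be canonized under $F$ in time $T((rw)^r)\cdot\mathrm{poly}$. The canonical form depends only on $F$ and the orbit.*

*Proof.* List, in a fixed order, all unions $U_1,\dots,U_z$ of at most $r$ orbits. There are polynomially many. Start with $F_0=F$ and the input $Y_0$.

At step $j$, regard the restriction of $Y_{j-1}$ to $U_j^r$ as a string of length at most $(rw)^r$. Canonize it under the group that $F_{j-1}$ induces on $U_j^r$. Lift the returned element to $F_{j-1}$, and apply it to $Y_{j-1}$ to obtain $Y_j$. Let $F_j\le F_{j-1}$ be the preimage of the stabilizer of the canonical string.

The orbit $F_j\cdot Y_j$ consists of those arrays in $F_{j-1}\cdot Y_{j-1}$ whose restriction to $U_j^r$ is the canonical string. By induction, $F_j$ and $F_j\cdot Y_j$ depend only on $F$ and $F\cdot Y_0$. Later steps leave earlier restrictions unchanged, and every tuple lies in some $U_j^r$. Hence $F_z$ is exactly the stabilizer of $Y_z$ in $F$, and $F_z\cdot Y_z=\{Y_z\}$ is canonical. ∎

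### C.3 Proof of Proposition 8

*Reduction to $Y$.* Compute $Y$ from Proposition 7. It suffices to find generators of $W_Y$ and an element $\lambda\in W$ such that $\lambda\cdot Y$ is constant on the $W$-orbit of $(X,s)$. Indeed, if $\lambda'$ is the element found for $g\cdot(X,s)$, then $\lambda^{-1}\lambda'g$ fixes $Y$. It therefore fixes $(X,s)$, and so $\lambda'g\cdot(X,s)=\lambda\cdot(X,s)$.

*Colors.* Let $\Gamma$ be the graph of $Y$, with a clique added on each cell and on each orbit of $W_0$. Put $\Delta=kr^2L^{r-1}+k^3$. Define $b$ and $N(v)$ from $\Gamma$ by the formulas of Lemma 15, whether or not its degree is at most $\Delta$. The *color* of a cell $B\subseteq\Omega_i$ consists of:

- the index $i$;
- the least $j$ such that $s_j\in N(v)$ for some $v\in B$, or 0 if there is none;
- the least point of $V_0$ in the component of $B$, or 0 if there is none.

The graph and the colors commute with $W$. For the third entry, this holds because a component meets $V_0$ in a union of $W_0$-orbits.

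Let $w$ be the largest size of an orbit of $W_0$, or of the union of the cells of one color in one component. It is constant on $W$-orbits and at most $n$.

Except with probability $n^{O(1)}e^{-k}$, the graph $\Gamma$ has degree at most $\Delta$. It does not depend on the last $\ell$ pins. Apply Lemma 15, and then Lemma 13 with $j=k$ and singleton sets. Except with further probability $2ne^{-k}$, every $v$ in a component of size at least $K$ has a pin in $N(v)$.

On this event, cells whose second entry is 0 lie in components of size less than $K$. A cell with second entry $j\ge1$ meets $N(s_j)$, so there are at most $b$ such cells for each $j$. Hence $w\le bk=k^{O(1)}$.

*Canonizing the pieces.* Let the *core* be the union of the components that meet $V_0$. The *pieces* are the core, if it is nonempty, and the remaining components. Every cell, and every tuple in the support of $Y$, lies within one piece.

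For a piece $U$ and each $i$, renumber the cells of $U$ in $\Omega_i$ as $1,2,\dots$ in nondecreasing order of color. Keep the coordinate in $B_i$ and the points of $V_0$ unchanged. This transports the restriction of $Y$ to a standard domain.

On that domain, let $F$ be the product of the groups $D_i\wr\mathrm{Sym}(J)$ over all maximal intervals $J$ of cells of equal color, multiplied by $W_0$ if $U$ is the core. Within a piece, cells of equal color lie in one component. The orbits of $F$ therefore have size at most $w$.

Canonize the transported array under $F$ by Lemma 16. The domain, its colors and the canonical array form the *type* of $U$. For $g\in W$, the piece $gU$ of $g\cdot(X,s)$ gives the same domain, colors and group, and an array in the same $F$-orbit. It thus has the same type.

*Assembling the pieces.* Put the core first and sort the other pieces by type. In that order, give them consecutive ranges of cell numbers in each $\Omega_i$. On each piece, compose the renumbering, the element found by Lemma 16, and the shift into these ranges. Together these maps form an element $\lambda\in W$. The array $\lambda\cdot Y$ is determined by the sorted list of types, as required.

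Finally, $W_Y=W_{(X,s)}$ preserves $\Gamma$ and the colors. It stabilizes the core and permutes the other pieces, preserving their types. Two such pieces of equal type can be exchanged through their canonical coordinates by an element of $W_Y$. An element of $W_Y$ that stabilizes every piece restricts on each to an element of the stabilizer found by Lemma 16. Conversely, each element of such a stabilizer extends by the identity to an element of $W_Y$. These stabilizers and exchanges therefore generate $W_Y$. There are at most $n$ pieces, so the total time is $T((rw)^r)\cdot\mathrm{poly}$. ∎
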